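# Edge Errors Act as Node Noise: The Output Law of Graph Convolutional Neural Networks under the Probabilistic Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analyses of graph convolutional neural networks (GCNNs) bound the effect of graph errors from above. They do not tell us what a trained network outputs, or how accurate it is, once a constant fraction of the edges is wrong. This paper determines the output distribution itself. On an arbitrary graph with independent edge deletions and additions, a multilayer GCNN is equivalent to a network on the mean graph with two extra terms at each shift: Gaussian noise that is independent across nodes, and a self-loop with deterministic weights. A closed recursion gives both terms. If the features have bounded average fourth moments, the two networks can be coupled so that their root-mean-square distance is $O(\nu^{-1/30})$ times the noise level. Here $\nu\ge\log N$ is the largest variance of a node degree, and the noise may be as strong as the signal. Asymptotically exact sensitivities and accuracies follow. The underlying result is a state evolution theorem for sparse, inhomogeneous, non-Gaussian matrices and arbitrary Lipschitz maps.

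**Index Terms.** Sensitivity analysis, graph convolutional neural network, graph shift operator, state evolution, universality.

## I. Introduction

A GCNN alternates multiplication by a graph shift operator (GSO) with nonlinear maps at the nodes. The graph convolutional network (GCN) [3], the graph isomorphism network (GIN) [4] and the simple graph convolution network (SGCN) [5] all have this form. Observed graphs contain errors, so it matters how such a network responds when its GSO is wrong.

The usual answer is an upper bound. Bounds exist for norm-bounded errors [6], edge edits [7], random edge sampling [8], and label changes under subsampling [11]. The work [10] examines when bounds of this kind are informative. In [9], averaging over input signals gives an exact formula for linear filters, but only a bound for multilayer networks.

Wang, Ollila and Vorobyov [1] use the error model of [2], in which edges are deleted with probability $\epsilon_1$ and added with probability $\epsilon_2$. They allow large perturbations and bound the expected output change through the expected norm of the GSO error. The accuracy as a function of $(\epsilon_1,\epsilon_2)$ is found only by experiment. A norm bound cannot predict it, because every layer reuses the same corrupted graph, so the features become correlated with the errors that multiply them. Limit descriptions are available when the true graph comes from a specific random model [12], [13], but they do not cover a given graph.

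Correlations of this kind are described by the state evolution of approximate message passing [14], [15]. The closest results fall into three groups.

- For homogeneous Gaussian matrices, arbitrary Lipschitz maps are allowed [16], and a finite-size coupling is known [17].
- For non-Gaussian matrices [18], [19], [21], including sparse ones with a variance profile [20], the maps act on each coordinate separately.
- Lovig, Wang and Fan [22] treat non-separable maps and dense non-Gaussian matrices. They require approximability by polynomials with a bounded composition property, and show that universality can fail without some condition.

The GCNN problem lies outside all three. Edge errors are Bernoulli and possibly sparse, their variances follow the graph, and the mean GSO couples the nodes in an arbitrary way. To our knowledge, no earlier theorem covers this combination. Our contributions are as follows.

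*1. Equivalence of edge errors and node noise.* Theorem 1 proves state evolution for every variance profile and all Lipschitz maps, with a polynomial rate. The only further condition is that the features do not concentrate their energy on a few nodes.

*2. Exact sensitivity and accuracy.* Theorem 2 gives the law of a perturbed multilayer GCNN, up to an error that is negligible relative to the noise level. Corollary 1 shows that its accuracy is asymptotically deterministic and identifies it.

*3. Specifications.* We treat GIN, and the GCN and SGCN with the normalization recomputed from the perturbed degrees. We also solve a nonlinear example in closed form.

**Outline.** Sections II and III set up the problem. Section IV states the equivalence, and Section V applies it to GCNNs. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute row sum, and $\dagger$ is the pseudoinverse. For a random array, $\|Z\|_{L^2}^2=\mathbb E\|Z\|_F^2$. Row $u$ of $Q^t$, read as a column vector, is $q_u^t$, and similarly for other letters. Superscripts $\le t$ and $<t$ stack the corresponding time steps. The standard normal distribution function is $\Phi$.

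## II. Preliminaries

**Graph and GCNN.** Let $A$ be the adjacency matrix of an undirected graph on $N\ge2$ nodes, with degrees $d_u$. Given a GSO $S$ and deterministic features $X_0$, a GCNN of order $K\ge1$ computes
$$X_\ell=\sigma_\ell\Big(\sum_{k=0}^K S^kX_{\ell-1}H_{\ell k}\Big),\qquad \ell=1,\dots,L. \tag{1}$$
Each $\sigma_\ell$ is a Lipschitz map applied to every row, so it may include a bias or a multilayer perceptron. After padding with zeros, all widths equal $F$.

**Probabilistic Tools.** Let $\gamma$ be a Gaussian measure with covariance at most $bI$. The Poincaré inequality states that $\mathrm{Var}_\gamma f\le b\,\mathbb E_\gamma|\nabla f|^2$. For nondegenerate $\gamma$, the logarithmic Sobolev and Talagrand inequalities [26] state that
$$\mathrm{KL}(\mu\|\gamma)\le \tfrac b2\,\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2,\qquad \mathcal W_2(\mu,\gamma)^2\le 2b\,\mathrm{KL}(\mu\|\gamma), \tag{2}$$
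where $\mathcal W_2$ is the quadratic Wasserstein distance. The Efron–Stein inequality [27] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling each variable.

## III. Problem Formulation

### A. Probabilistic Graph Error Model

The perturbed adjacency matrix $\hat A$ is symmetric with zero diagonal. Its entries $\hat A_{uv}$, $u<v$, are independent Bernoulli variables with means $p_{uv}$. In [1], $p_{uv}=1-\epsilon_1$ on edges and $p_{uv}=\epsilon_2$ on non-edges. Put
$$\bar A=\mathbb E\hat A,\qquad \nu=\max_u\sum_v p_{uv}(1-p_{uv}),\qquad W=\frac{\hat A-\bar A}{\sqrt\nu}. \tag{3}$$
For the model of [1],
$$\nu=\max_u\{d_u\epsilon_1(1-\epsilon_1)+(N-1-d_u)\epsilon_2(1-\epsilon_2)\}.$$

More generally, call $W$ a *$\delta$-noise matrix* if it is symmetric with zero diagonal, its upper entries are independent and centered, and
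$$|W_{uv}|\le\delta,\qquad \sum_v s_{uv}\le1\ \text{ for all }u,\qquad\text{where } s_{uv}=\mathbb EW_{uv}^2 .$$
The matrix in (3) has $\delta=\nu^{-1/2}$. For any $\delta$-noise matrix, [28, Theorem 1.5] gives
$$(\mathbb E\|W\|^{2p})^{1/2p}\le 2N^{1/2p}+c\sqrt p\,\delta N^{1/p},\qquad p\in\mathbb N, \tag{4}$$
with a universal constant $c$.

### B. Shift Programs

A network uses $W$ only through products with signals it has already computed. A *shift program* with $T$ steps is a recursion
$$Q^t=f_t(Y^{<t}),\qquad Y^t=WQ^t,\qquad t=1,\dots,T, \tag{5}$$
where $Q^t,Y^t\in\mathbb R^{N\times F}$. The maps $f_t$ are deterministic and $\Lambda$-Lipschitz in the Frobenius norm, with $\Lambda\ge1$, and $f_1$ is constant. They may mix the nodes arbitrarily. Our goal is the law of $Y=Y^{\le T}$.

## IV. Gaussian Equivalent of the GSO Error

### A. The Node-Noise Program

The *node-noise program* associated with (5) is defined step by step. At step $t$, set
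$$Q_*^t=f_t(Y_*^{<t}),\qquad \Sigma_u^{\le t}=\sum_v s_{uv}\,\mathbb E\big[q_{*v}^{\le t}(q_{*v}^{\le t})^\top\big]. \tag{6}$$
Extend the Gaussian vectors $g_u^{<t}$ to vectors $g_u^{\le t}\sim\mathcal N(0,\Sigma_u^{\le t})$, *independently across nodes*. Then set
$$J_v^t=\mathbb E\big[q_{*v}^t(g_v^{<t})^\top\big](\Sigma_v^{<t})^\dagger,\qquad y_{*u}^t=g_u^t+\Big(\sum_v s_{uv}J_v^t\Big)q_{*u}^{<t}. \tag{7}$$

The second term of $y_{*u}^t$ is absent for $t=1$. It is the Onsager reaction term of [14], [15]. A signal that leaves $u$ along a faulty edge can return along the same edge, and the squared error on that edge has positive mean. The reaction therefore acts as a self-loop with deterministic weights.

### B. The Equivalence Theorem

We measure the localization of features in the node-noise program by
$$\tau(B)^2=\max_t\frac1N\sum_u\mathbb E\big(|q_{*u}^t|-B\big)_+^2,\qquad \kappa^2=\max_t\frac1N\sum_u\mathbb E|q_{*u}^t|^4 .$$
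Since $(x-B)_+\le x^2/B$, we have $\tau(B)\le\kappa/B$.

**Theorem 1 (Edge errors act as node noise).** *Let $W$ be a $\delta$-noise matrix with $\delta^2\log N\le1$ and $\delta\le(TF)^{-2}$. Every shift program can be coupled with its node-noise program so that*
$$\frac{\mathbb E\|Y-Y_*\|_F}{\sqrt N}\le F^c(2\Lambda T)^{cT}\big(\delta^{1/15}+\tau(\delta^{-1/15})\big), \tag{8}$$
*where $c$ is a universal constant.*

*Proof.* See Appendices A and B. ∎

The coupling is joint over all nodes and steps. For fixed $T,F,\Lambda$, the right side tends to zero as $\delta\to0$ whenever $|q_{*u}^t|^2$, at a uniformly chosen node $u$, is uniformly integrable. Under that condition, the law of the errors matters only through their variances.

**Remark 1 (Method).** We add a little Gaussian noise to each product. The trajectory then has an explicit density, a device from spin glass dynamics [23], [24]. Resampling one edge in this density gives the posterior mean of that edge. Summing over edges shows that the reaction-corrected products have nearly the score function of a product Gaussian measure, and (2) turns this into a coupling. No polynomial expansion is used, so $f_t$ needs no structure. To compare recursions we treat the reaction as an orthogonal projection, a viewpoint familiar from [25].

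## V. GCNN Sensitivity

### A. GCNN Sensitivity Analysis

Consider perturbed GSOs of the form
$$\hat S=M+\alpha\,UWU, \tag{9}$$
with $W$ from (3). Here $M=\mathbb E\hat S$, the number $\alpha>0$ is the noise level, and $U$ is deterministic and symmetric with $\|U\|\le1$. This covers scaled adjacency matrices, self-loops, normalization by fixed degrees, and feature centering.

Let $\hat X_L$ be the output of (1) with GSO $\hat S$. The network performs $T=KL$ shifts. If the $t$-th shift acts on a signal $V$, it returns $MV+\alpha UY^t$, where $Y^t=WQ^t$ and $Q^t=UV$. This is a shift program. The *node-noise GCNN* is obtained by using $Y_*^t$ in place of $Y^t$. Denote its output by $X_L^*$.

Let $\beta\ge1$ bound $\|M\|$, $\alpha$, all $\|H_{\ell k}\|$, and the Lipschitz constants of the $\sigma_\ell$. In this section and Appendices C and D, $C$ denotes constants depending only on $K,L,F,\beta$.

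**Theorem 2 (GCNN output law).** *For every graph and all edge probabilities with $\nu\ge\max\{\log N,(KLF)^4\}$, there is a coupling with*
$$\mathbb E\|\hat X_L-X_L^*\|_F\le C(1+\kappa)\,\nu^{-1/30}\,\alpha\sqrt N. \tag{10}$$
*Hence, for the clean output $X_L$, the sensitivities $\mathbb E\|\hat X_L-X_L\|$ and $\mathbb E\|X_L^*-X_L\|$ differ by at most the right side of (10), in either the spectral or the Frobenius norm.*

*Suppose also that $\beta$ bounds $\|U\|_\infty$, all $|\sigma_\ell(0)|$, and the row norms of $X_0$. Then $\kappa\le C$ in each of the following cases:*

1. *$\|M\|_\infty\le\beta$;*
2. *$K=1$ and $|\sigma_\ell|\le\beta$ for $\ell<L$.*

*Proof.* See Appendix C. ∎

The natural size of the output fluctuation is $\alpha\sqrt N$. If the sensitivity is at least of this order and $\kappa$ is bounded, the ratio of the two sensitivities tends to one as $\nu\to\infty$. Neither $\epsilon_1$, $\epsilon_2$ nor $\alpha$ has to be small. For a linear graph filter, $X_L^*$ is affine in the $g_u$ and is therefore Gaussian.

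### B. Accuracy under Perturbation

Fix a set $\mathcal T$ of $n$ test nodes. Node $u$ is classified correctly if its margin $m_u(X)$ is positive. We assume that $m_u$ is a 2-Lipschitz function of row $u$, such as the true-class score minus the largest other score. Let $\widehat{\mathrm{acc}}$ be the fraction of $\mathcal T$ that $\hat X_L$ classifies correctly, and put
$$a_*(\theta)=\frac1n\sum_{u\in\mathcal T}\Pr\big(m_u(X_L^*)>\theta\alpha\big).$$

**Corollary 1 (Accuracy).** *Under the hypotheses of (10), for every $\theta>0$,*
$$a_*(\theta)-\theta\le\widehat{\mathrm{acc}}\le a_*(-\theta)+\theta$$
*with probability at least $1-C(1+\kappa)\theta^{-2}\nu^{-1/30}\sqrt{N/n}$.*

*Proof.* See Appendix C. ∎

Thus, for bounded $\kappa$ and $N/n$, a single perturbed graph yields accuracy $a_*(0)+o(1)$, provided the rescaled margins do not accumulate at zero.

### C. Specifications for GCNN Variants

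*1) Specification for GIN.* Here $K=1$, each $\sigma_\ell$ is a multilayer perceptron, and $\hat S=U(\hat A+\omega I)U/r$. The self-loop weight is $\omega$, and $r$ is a scale factored out of the weights, so $\alpha=\sqrt\nu/r$. Assume that the weights, the Lipschitz constants, the $\sigma_\ell(0)$ and the input rows are bounded as above, with $\beta\ge4$.

**Corollary 2 (GIN).** *In the model of [1], with $\nu$ as in Theorem 2, both (10) and Corollary 1 hold with $\kappa\le C$ on every graph in each of these cases:*

1. *$U=I$ and $r\ge\max_u\sum_vp_{uv}+|\omega|$;*
2. *$U=I-\mathbf 1\mathbf 1^\top/N$ and $r\ge|1-\epsilon_1-\epsilon_2|\max_ud_u+\sqrt\nu+|\omega|$.*

*Proof.* In both cases $\alpha\le1$. In the first, $\|M\|_\infty\le1$. In the second, $rM=(1-\epsilon_1-\epsilon_2)UAU+(\omega-\epsilon_2)U$ and $\|U\|_\infty\le2$, so $\|M\|_\infty\le4$. Since $M$ is symmetric, $\|M\|\le\|M\|_\infty$. ∎

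*2) Specification for GCN and SGCN.* Now let $\hat S=\hat D^{-1/2}(\hat A+I)\hat D^{-1/2}$, where the diagonal matrix $\hat D$ holds the row sums $\hat d_u$ of $\hat A+I$. This GSO is not of the form (9). Put
$$\bar d_u=\mathbb E\hat d_u,\quad \bar D=\mathbb E\hat D,\quad d=\min_u\bar d_u,\quad \alpha=\frac{\sqrt\nu}{d},\quad M=\bar D^{-1/2}(\bar A+I)\bar D^{-1/2}.$$
Run (1) with the GSO $M$, and let $\bar V^t$ be the input to its $t$-th shift. Independently across $u$, draw centered Gaussian vectors $(g_u^0,\dots,g_u^T)$ with covariance
$$\sum_vp_{uv}(1-p_{uv})\,w_{uv}w_{uv}^\top,\qquad w_{uv}=\Big(\frac1{\bar d_u},\frac{\bar v_v^1}{\sqrt{\bar d_u\bar d_v}},\dots,\frac{\bar v_v^T}{\sqrt{\bar d_u\bar d_v}}\Big).$$
Define $X_L^*$ by replacing the $t$-th shift with
$$V\mapsto MV+G^t-\tfrac12\big(\mathrm{diag}(g^0)M+M\,\mathrm{diag}(g^0)\big)\bar V^t. \tag{11}$$

**Corollary 3 (Normalized GSO).** *Suppose that $\beta$ also bounds $\max_u\bar d_u/d$, all $|\sigma_\ell(0)|$, and the input row norms. If $\nu\ge\max\{\log^2N,C\}$, then (10) and Corollary 1 hold for this $X_L^*$, without the factor $1+\kappa$.*

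*Proof.* See Appendix D. ∎

Here $\alpha\le\beta\nu^{-1/2}$, so the reaction is of lower order. For an SGCN with binary labels $c_u=\pm1$ and scores $\hat S^Kx$, the equivalent score at $u$ is Gaussian with mean $[M^Kx]_u$. Its standard deviation $v_u$ is read off from (11). When all $v_u>0$,
$$a_*(0)=\frac1n\sum_{u\in\mathcal T}\Phi\big(c_u[M^Kx]_u/v_u\big).$$

## VI. Analytical Examples

### A. An Exact Accuracy Curve

Take any $d$-regular graph with labels $c\in\{\pm1\}^N$ such that $Ac=hdc$. Thus a fraction $(1+h)/2$ of each node's neighbors share its label. Use the error model of [1] and the network
$$\hat X_2=\hat S\tanh(\hat Sc),\qquad \hat S=\big(\hat A-\epsilon_2(\mathbf 1\mathbf 1^\top-I)\big)/d .$$
Then $M=(1-\epsilon_1-\epsilon_2)A/d$, $\alpha=\sqrt\nu/d$, and all rows of $(s_{uv})$ sum to one. For a standard normal $g$, put
$$\mu=(1-\epsilon_1-\epsilon_2)h,\qquad \mu_j=\mathbb E\tanh^j(\mu+\alpha g).$$

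In (6) and (7), the $g_u^1$ are standard normal and $q_{*u}^2=\tanh(\mu c_u+\alpha g_u^1)$. Also $g_u^2\sim\mathcal N(0,\mu_2)$, and integration by parts gives $J_v^2=\alpha(1-\mu_2)$. Hence
$$[X_2^*]_u=[MQ_*^2]_u+\alpha g_u^2+\alpha^2(1-\mu_2)c_u .$$
The first term has mean $\mu\mu_1c_u$ and variance at most $\alpha^2/d$. Let $d^2/\log N\to\infty$ while $\mu$ and $\alpha$ converge, the latter to a positive limit. Corollary 1 gives, in probability,
$$\widehat{\mathrm{acc}}\to\Phi\Big(\frac{\mu\mu_1+\alpha^2(1-\mu_2)}{\alpha\sqrt{\mu_2}}\Big).$$
At $\mu=0$ and $\alpha=1$ this is about $0.83$, whereas omitting the reaction term would predict $1/2$.

### B. Limits of the Equivalence

*Many flips per node are necessary.* Suppose that all degree variances equal $\nu\ge1$, and take $Q^1=\mathbf 1$. Each $y_u^1$ lies on a lattice of spacing $\nu^{-1/2}$, while $y_{*u}^1$ is standard normal. Every coupling therefore has $\mathbb E\|Y-Y_*\|_F\ge N^{-1/2}\sum_u\mathbb E|y_u^1-y_{*u}^1|\ge c\sqrt{N/\nu}$ for a universal $c>0$.

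*The term $\tau$ cannot be dropped.* Take $\epsilon_1=\epsilon_2=1/2$, and let $Q^1$ equal $\sqrt{N-1}$ at one node and zero elsewhere. At every other node, $y_u^1=\pm1$ while $y_{*u}^1$ is standard normal. The left side of (8) stays bounded away from zero although $\delta\to0$.

## VII. Conclusion and Discussion

Under independent edge errors, a GCNN behaves like a network on the mean graph with Gaussian node noise and a deterministic self-loop. The recursion (6), (7) gives its sensitivity and accuracy to leading order, even when the noise is as strong as the signal.

The $p_{uv}$ are arbitrary, so the results also cover random node injection, a perturbation left open in [1]. One appends the injected nodes to the clean graph as isolated nodes and assigns them any attachment probabilities.

The results have three limitations. They require large $\nu$, so they give no numerical guarantee for very sparse graphs such as the citation networks in [1]. The error is averaged over nodes. Finally, the exponent $1/30$ is not optimized, and Section VI-B shows only that it cannot exceed $1/2$.

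## Appendix A: The Smoothed Program

In Appendices A and B, $\mathsf C$ denotes quantities bounded by $F^c(2\Lambda T)^{cT}$ for a universal $c$. Put
$$\eta=\delta^{1/15},\qquad \Gamma=T^2\Lambda(1+\Lambda\|W\|)^T .$$
Taking $p=2T+\lceil\log N\rceil$ in (4) gives $(\mathbb E\|W\|^{4T})^{1/4T}\le c\sqrt T$. Hence $\mathbb E\Gamma^4\le\mathsf C$.

Let $\pi$ project each row onto the ball of radius $1/\eta$. Let $\Xi^1,\dots,\Xi^T$ be independent standard Gaussian matrices, independent of $W$. The *smoothed program* is
$$\tilde Q^t=\pi f_t(\tilde Y^{<t}),\qquad \tilde Y^t=W\tilde Q^t+\eta\,\Xi^t .$$
In this appendix we fix a horizon $t\le T$, omit the superscript $\le t$, and omit the tildes on $Q$ and $Y$. With $\lambda_u=\xi_u/\eta$,
$$y_u=\sum_vW_{uv}q_v+\eta^2\lambda_u,\qquad |q_u|\le\sqrt T/\eta. \tag{12}$$
Each step amplifies differences by at most $1+\Lambda\|W\|$. So for fixed $W$, the map $\Xi\mapsto Q$ is $\eta\Gamma$-Lipschitz.

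**Resampling an edge.** The array $Q=Q(Y)$ is a deterministic function of $Y$. Multiplying the conditional Gaussian densities of the steps shows that, given $W$, the density of $Y$ is
$$p_W(y)\propto\exp\big(-\|y-WQ(y)\|_F^2/(2\eta^2)\big),$$
with a normalizing constant that does not depend on $W$.

For a pair $e=\{u,v\}$, obtain $W'$ by replacing $W_e$ with an independent copy $W_e'$. Put $\Delta_e=W_e'-W_e$ and
$$\omega_e=\mathbb E[\Delta_e^2\mid W]=s_e+W_e^2,\qquad\text{so that}\quad \sum_v\omega_{uv}\le1+\|W\|^2\le\Gamma^2 .$$
With $a_e=\lambda_u^\top q_v+\lambda_v^\top q_u$ and $k_e=(|q_u|^2+|q_v|^2)/\eta^2$, define $\rho_e$ by
$$\frac{p_{W'}(Y)}{p_W(Y)}=\exp\big(\Delta_ea_e-\Delta_e^2k_e/2\big)=1+\Delta_ea_e+\rho_e. \tag{13}$$

Set $b=\sqrt T\eta^{-2}$ and $\chi_e=|\xi_u|+|\xi_v|+2$. The assumption $\delta\le(TF)^{-2}$ gives $\delta b\le(TF)^{-1/2}$. Since $|\Delta_e|\le2\delta$ and $k_e\le2b^2$, the exponent in (13) has absolute value at most $|\Delta_e|b\chi_e\le2\chi_e/\sqrt{TF}$. Taylor's formula yields
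$$|\rho_e|\le\Delta_e^2B_e,\qquad B_e=b^2\chi_e^2\exp\big(2\chi_e/\sqrt{TF}\big),\qquad \|B_e\|_{L^2}\le\mathsf C\eta^{-4}. \tag{14}$$
The variable $B_e$ depends only on $\Xi$.

Write $\mathbb E_\Xi$ for expectation over $\Xi$ alone. We have $\mathbb E_\Xi a_e=0$, because $Q^j$ depends only on $W$ and $\Xi^{<j}$. Both densities in (13) integrate to one, so $\mathbb E_\Xi\rho_e=0$ as well.

**Lemma 1 (Local averages concentrate).** *Let $\varphi_v=q_vq_v^\top$ for all $v$, or $\varphi_v=q_v\lambda_v^\top$ for all $v$. Put $\psi_u=\sum_vs_{uv}\varphi_v$. Then $\|\psi-\mathbb E\psi\|_{L^2}\le\mathsf C\eta^9\sqrt N$.*

*Proof.* Take deterministic matrices $O_v$ with $\sum_v\|O_v\|_F^2=1$. In the first case, the gradient of $\sum_v\langle O_v,\varphi_v\rangle$ in $\Xi$ has norm at most $2\sqrt T\,\Gamma$. In the second, its norm is at most $\Gamma(\sum_v|O_v\xi_v|^2)^{1/2}+\sqrt T\eta^{-2}$. In both cases the Poincaré inequality gives
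$$\mathrm{Var}_\Xi\Big(\sum_v\langle O_v,\varphi_v\rangle\Big)\le\mathsf V:=4T\Gamma^2\eta^{-4}. \tag{15}$$
Since $\sum_vs_{uv}^2\le\delta^2$, summing over the entries $\psi_{u,i}$ of all the $\psi_u$ gives
$$\sum_{u,i}\mathrm{Var}_\Xi\,\psi_{u,i}\le(TF)^2\,\mathsf VN\delta^2. \tag{16}$$

It remains to bound the total variance of $\bar\psi(W)=\mathbb E_\Xi\psi$. By (12), $\psi$ is a function of $(Y,W)$. By (13),
$$\bar\psi(W')-\bar\psi(W)=\Delta_e\mathbb E_\Xi[\psi a_e]+\mathbb E_\Xi[\psi\rho_e]+\int\big(\psi(y,W')-\psi(y,W)\big)p_{W'}(y)\,dy .$$
For each of the three terms, we take its squared norm, average over $W_e'$, and sum over $e$.

*First term.* Let $\sum_ex_e^2=1$, and let $\Omega$ be the symmetric matrix with entries $x_e\sqrt{\omega_e}$. Then
$$\sum_ex_e\sqrt{\omega_e}\,a_e=\eta^{-1}\sum_{j\le t}\langle\Xi^j,\Omega Q^j\rangle$$
is a sum of martingale differences. Its second moment is $\eta^{-2}\mathbb E_\Xi\|\Omega Q\|_F^2$, which is at most $2T\Gamma^2\eta^{-4}$ by Cauchy–Schwarz in each row. Taking the supremum over $(x_e)$ gives
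$$\sum_e\omega_e\big(\mathbb E_\Xi[\psi_{u,i}a_e]\big)^2\le2T\Gamma^2\eta^{-4}\,\mathrm{Var}_\Xi\,\psi_{u,i}.$$
By (16), this term contributes at most $\mathsf C\Gamma^2\mathsf VN\delta^2\eta^{-4}$.

*Second term.* The matrix $(s_{uv})$ has spectral norm at most one, and $\rho_e$ is centered. So (14) and (15) give
$$\|\mathbb E_\Xi[\psi\rho_e]\|_F\le\|\mathbb E_\Xi[\varphi\rho_e]\|_F\le\mathsf C\sqrt{\mathsf V}\,\Delta_e^2\eta^{-4}.$$
Also $\sum_e\mathbb E[\Delta_e^4\mid W]\le2\delta^2N\Gamma^2$. This term contributes at most $\mathsf C\Gamma^2\mathsf VN\delta^2\eta^{-8}$.

*Third term.* At fixed $y$, only $\varphi_u$ and $\varphi_v$ can change, each by at most $|\Delta_e|T\eta^{-4}$. Every column of $(s_{uv})$ has Euclidean norm at most $\delta$. This term contributes at most $\mathsf C\Gamma^2N\delta^2\eta^{-8}$.

The Efron–Stein inequality, (16) and $\mathbb E\Gamma^4\le\mathsf C$ now give $\|\psi-\mathbb E\psi\|_{L^2}^2\le\mathsf CN\delta^2\eta^{-12}=\mathsf CN\eta^{18}$. ∎

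Define
$$\tilde\Sigma_u=\eta^2I+\sum_vs_{uv}\mathbb E[q_vq_v^\top],\qquad \tilde J_v=\mathbb E[q_v\lambda_v^\top],\qquad z_u=y_u-\Big(\sum_vs_{uv}\tilde J_v\Big)q_u. \tag{17}$$
The matrix $\tilde J_v$ is strictly block lower triangular in time, because $Q^j$ is independent of $\Xi^i$ for $i\ge j$. So these definitions are consistent across horizons, and $Z^t$ equals $Y^t$ minus a function of $Y^{<t}$. In particular, $Z^{\le t}$ and $Y^{\le t}$ determine each other.

**Lemma 2 (Score equation).** *At every horizon,*
$$z_u=\tilde\Sigma_u\,\mathbb E[\lambda_u\mid Y]+r_u,\qquad \|R\|_{L^2}\le\mathsf C\eta^7\sqrt N .$$

*Proof.* Let $\phi$ be a bounded test function. The matrices $W$ and $W'$ have the same law, and $W_e'$ is centered and independent of $(W,\Xi)$. By (13),
$$\mathbb E[W_e\phi(Y)]=\mathbb E\big[W_e'\phi(Y)(1+\Delta_ea_e+\rho_e)\big]=\mathbb E\big[\phi(Y)(s_ea_e+W_e'\rho_e)\big].$$
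Thus $\mathbb E[W_e\mid Y]=\mathbb E[s_ea_e+W_e'\rho_e\mid Y]$.

Condition (12) on $Y$, recalling that $Q$ is a function of $Y$. With $\psi_u^{(1)}=\sum_vs_{uv}q_vq_v^\top$ and $\psi_u^{(2)}=\sum_vs_{uv}q_v\lambda_v^\top$, we obtain the stated equation, where
$$r_u=\mathbb E\Big[(\psi_u^{(1)}-\mathbb E\psi_u^{(1)})\lambda_u+(\psi_u^{(2)}-\mathbb E\psi_u^{(2)})q_u+\sum_vW_{uv}'\rho_{uv}q_v\ \Big|\ Y\Big].$$
Conditional expectation contracts $L^2$, so we bound the three terms separately.

- For the first term, on $\{|\xi_u|\le1/\eta\}$ we have $|\lambda_u|\le\eta^{-2}$, and Lemma 1 gives $\mathsf C\eta^7\sqrt N$. On the complement, $|\lambda_u|\le\eta^9|\xi_u|^{11}$ and the matrix factor has norm at most $2T\eta^{-2}$. This gives the same bound.
- The second term is at most $\mathsf C\eta^8\sqrt N$, by Lemma 1 and (12).
- After averaging over the $W'_{uv}$, the third term is at most $\delta\sqrt T\eta^{-1}\sum_v\omega_{uv}B_{uv}$. Minkowski's inequality, conditionally on $W$, bounds its $L^2$ norm by $\mathsf C\delta\eta^{-5}=\mathsf C\eta^{10}$ for each $u$. ∎

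**Lemma 3 (Gaussian coupling).** *Take the horizon $T$. On an extension of the probability space, there are vectors $\tilde g_u\sim\mathcal N(0,\tilde\Sigma_u)$, independent across $u$, such that*
$$\|Z-\tilde G\|_{L^2}\le\mathsf C\eta^3\sqrt N,\qquad \sum_v\mathbb E\big|\tilde P_vq_v-\tilde J_v\tilde g_v\big|^2\le\mathsf C\eta^2N. \tag{18}$$
*Here $\tilde P_v$ is the $L^2$ projection onto the span of the coordinates of $\tilde g_v$, applied coordinatewise.*

*Proof.* Let $\gamma=\bigotimes_u\mathcal N(0,\tilde\Sigma_u)$, and fix $t$. The matrix $\Xi^t$ is independent of $(W,Y^{<t})$. So the law of $Z^t$ given $Z^{<t}$ is a convolution with $\mathcal N(0,\eta^2I)$. Differentiating the convolution shows that the gradient of its log-density has rows $-\mathbb E[\lambda_u^t\mid Y^{\le t}]$.

Under $\gamma$, the corresponding row is the last block of $-(\tilde\Sigma_u^{\le t})^{-1}z_u^{\le t}$. By Lemma 2 at horizon $t$, the two gradients differ in $L^2$ by at most $\eta^{-2}\cdot\mathsf C\eta^7\sqrt N$.

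The covariance of $\gamma$ and its conditional covariances are at most $2T\eta^{-2}I$. Apply the first inequality of (2) to each conditional law, and sum over $t$ by the chain rule for relative entropy. This gives $\mathrm{KL}(\mathrm{law}(Z)\|\gamma)\le\mathsf C\eta^8N$. The second inequality of (2) gives $\mathcal W_2^2\le\mathsf C\eta^6N$. Gluing an optimal coupling to $(W,\Xi)$ proves the first bound.

Since $q_v$ is a function of $Y$, Lemma 2 at horizon $T$ gives $\tilde J_v\tilde\Sigma_v=\mathbb E[q_v(z_v-r_v)^\top]$. Therefore
$$\tilde P_vq_v-\tilde J_v\tilde g_v=\mathbb E\big[q_v(\tilde g_v-z_v+r_v)^\top\big]\,\tilde\Sigma_v^{-1}\tilde g_v .$$
Its $L^2$ norm is at most $\sqrt T\eta^{-2}\|\tilde g_v-z_v+r_v\|_{L^2}$. Summing the squares proves the second bound. ∎

## Appendix B: Proof of Theorem 1

We restore the tildes. Tilded vectors without a time index contain all $T$ steps.

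**Construction of the coupling.** We build the node-noise program on an extension of the space of Lemma 3. We require the vectors $(\tilde g_u,g_u^{\le t})$ to be centered Gaussian and independent across $u$, with covariance
$$\sum_vs_{uv}\,\mathbb E\left[\begin{pmatrix}\tilde q_v\\ q_{*v}^{\le t}\end{pmatrix}\begin{pmatrix}\tilde q_v\\ q_{*v}^{\le t}\end{pmatrix}^{\!\top}\right]+\begin{pmatrix}\eta^2I&0\\0&0\end{pmatrix}. \tag{19}$$
Once $G^{<t}$ is built, $Q_*^{\le t}$ is defined, and so is (19). This matrix is positive semidefinite and has the previous covariance as a principal submatrix. We can therefore take $g_u^t$ to be a linear function of $(\tilde g_u,g_u^{<t})$ and of a fresh standard Gaussian vector attached to $u$. The resulting $G$ has the law required by (6).

Put $D_t=\|Q_*^t-\tilde Q^t\|_{L^2}$ and $\tau=\tau(1/\eta)$.

**The Gaussian terms.** By (19) and $\sum_us_{uv}\le1$,
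$$\|G^t-\tilde G^t\|_{L^2}^2\le D_t^2+\eta^2NF. \tag{20}$$

**The reaction terms.** Let $P_v$ be the projection onto the span of the coordinates of $(\tilde g_v,g_v^{<t})$. An element of this span that is orthogonal to $g_v^{<t}$ is independent of $G^{<t}$, and hence of $q_{*v}^t$. An element orthogonal to $\tilde g_v$ is a combination of fresh variables, and hence independent of $\tilde q_v^t$. Thus
$$P_vq_{*v}^t=J_v^tg_v^{<t},\qquad P_v\tilde q_v^t=\tilde P_v\tilde q_v^t .$$
Let $\tilde J_v^t$ be the $t$-th block row of $\tilde J_v$. Jensen's inequality, the symmetry of $s$, and (19) give
$$\begin{aligned}\sum_u\mathbb E\Big|\sum_vs_{uv}\big(J_v^tq_{*u}^{<t}-\tilde J_v^t\tilde q_u\big)\Big|^2&\le\sum_v\sum_us_{vu}\,\mathbb E\big|J_v^tq_{*u}^{<t}-\tilde J_v^t\tilde q_u\big|^2\\&\le\sum_v\mathbb E\big|J_v^tg_v^{<t}-\tilde J_v^t\tilde g_v\big|^2\\&\le\big(D_t+\mathsf C\eta\sqrt N\big)^2.\end{aligned} \tag{21}$$
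The last step uses (18) and the identity
$$J_v^tg_v^{<t}-\tilde J_v^t\tilde g_v=P_v(q_{*v}^t-\tilde q_v^t)+(\tilde P_v\tilde q_v^t-\tilde J_v^t\tilde g_v).$$

**Iteration.** Comparing (7) with (17), and using (18), (20) and (21), we get
$$\|Y_*^t-\tilde Y^t\|_{L^2}\le2D_t+\mathsf C\eta\sqrt N .$$
Since $\pi$ is 1-Lipschitz, $D_t\le\tau\sqrt N+\Lambda\|Y_*^{<t}-\tilde Y^{<t}\|_{L^2}$. Induction on $t$ costs a factor at most $T(1+2\Lambda)^T$ and gives
$$\|Y_*-\tilde Y\|_{L^2}+\max_tD_t\le\mathsf C(\eta+\tau)\sqrt N. \tag{22}$$

**Removing the smoothing.** Run (5) with the same $W$, and put $O^t=f_t(\tilde Y^{<t})-\tilde Q^t$. Adding and subtracting $Q_*^t$ in this expression, (22) gives $\|O^t\|_{L^2}\le\mathsf C(\eta+\tau)\sqrt N$. Also
$$Y^t-\tilde Y^t=W\big(f_t(Y^{<t})-f_t(\tilde Y^{<t})\big)+WO^t-\eta\,\Xi^t .$$
By induction, $\|Y-\tilde Y\|_F\le\Gamma\sum_t(\|O^t\|_F+\eta\|\Xi^t\|_F)$. By Cauchy–Schwarz, its expectation is at most $\mathsf C(\eta+\tau)\sqrt N$. Together with (22), this proves (8). ∎

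## Appendix C: GCNN Sensitivity and Accuracy

*Proof of Theorem 2.* Regard $Y^1,\dots,Y^T$ as free inputs. The network is then (1) with the GSO $M$ and additive inputs $\alpha UY^t$. Every internal signal, including the output, is a $C\alpha$-Lipschitz function of these inputs. Hence Theorem 1 applies with $\Lambda\le C$ and $\delta=\nu^{-1/2}$. Using $\tau(B)\le\kappa/B$ and applying the output map proves (10). The statement on sensitivities follows from the triangle inequality.

Next we show that $\|J_v^t\|\le C$ and that $Y_*$ is a $C$-Lipschitz function of $G$. Suppose that $Q_*^{\le t}$ is $b$-Lipschitz in $G^{<t}$. Gaussian integration by parts on the range of $\Sigma_v^{<t}$ expresses $J_v^t$ as an average derivative of $q_{*v}^t$ along that range. So $\|J_v^t\|\le b$, and $Y_*^t$ is $(1+b^2)$-Lipschitz. Induction proves the claim.

In case 1, measure a signal by the largest $L^4$ norm of its rows. Multiplication by $M$, $U$ or $H_{\ell k}$ preserves boundedness in this norm, and so does $\sigma_\ell$. By (6), $\|g_u^t\|_{L^4}\le2\max_v\|q_{*v}^t\|_{L^4}$. The reaction term is bounded because $\|J_v^t\|\le C$. Induction gives $\kappa\le C$. In case 2, all rows of the $Q_*^t$ have norm at most $\beta^2$. ∎

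*Proof of Corollary 1.* Let $\phi$ be the piecewise linear function that rises from 0 to 1 on $[0,\theta\alpha]$ and is constant elsewhere. The function
$$\Psi(X)=\frac1n\sum_{u\in\mathcal T}\phi(m_u(X))$$
is $2/(\theta\alpha\sqrt n)$-Lipschitz. Hence $\Psi(X_L^*)$ is $C/(\theta\sqrt n)$-Lipschitz in $G$. Since $s_{uv}\le1/\nu$, we have $\|\Sigma_u^{\le T}\|\le TN\kappa/\nu$. The Poincaré inequality and (10) give
$$\mathbb E\big|\Psi(\hat X_L)-\mathbb E\Psi(X_L^*)\big|\le C(1+\kappa)\theta^{-1}\nu^{-1/30}\sqrt{N/n}.$$
Now $\widehat{\mathrm{acc}}\ge\Psi(\hat X_L)$ and $\mathbb E\Psi(X_L^*)\ge a_*(\theta)$, so Markov's inequality gives the lower bound. A ramp on $[-\theta\alpha,0]$ gives the upper bound. ∎

## Appendix D: Normalized GSO

*Proof of Corollary 3.* We have $\|\hat S\|,\|M\|\le1$, $\|M\|_\infty\le\sqrt\beta$, and $\nu/\beta\le d\le N$. In particular, the rows of $\bar V^t$ and $M\bar V^t$ are bounded by $C$. Put
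$$D_0=\mathrm{diag}(\hat d_u/\bar d_u-1),\qquad E_0=\bar D^{-1/2}(\hat A-\bar A)\bar D^{-1/2},\qquad E_1=E_0-\tfrac12(D_0M+MD_0).$$
Then $\|E_0\|\le\alpha\|W\|$ and $\|D_0\|_{L^2}\le\alpha\sqrt N$. By (4), $\mathbb E\|W\|^2\le C$.

Define a linearized network whose $t$-th shift is $V\mapsto MV+E_1\bar V^t$. Its signals are within $C\alpha\sqrt N$ of those of the mean network in $L^2$. Its output is a $C\alpha$-Lipschitz function of the single product $WQ$, where
$$Q=\big[\mathbf 1,\ \sqrt d\,\bar D^{-1/2}\bar V^1,\ \dots,\ \sqrt d\,\bar D^{-1/2}\bar V^T\big]$$
is deterministic with bounded rows. Theorem 1 with one step replaces $WQ$ by independent Gaussian rows. After rescaling the rows, this gives exactly (11), with output error at most $C\nu^{-1/30}\alpha\sqrt N$.

It remains to compare the true and linearized networks. By Bernstein's inequality and $\log N\le\sqrt\nu$, the event $\max_u|\hat d_u-\bar d_u|\le3\nu^{3/4}$ fails with probability at most $2e^{-\sqrt\nu}$. On this event, $\|D_0\|\le3\beta\nu^{-1/4}\le1/2$. Write
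$$(I+D_0)^{-1/2}=I+D_1,\qquad D_1=-\tfrac12D_0+D_2,$$
where $|D_1|\le|D_0|$ and $|D_2|\le D_0^2$ entrywise. Since $\hat S=(I+D_1)(M+E_0)(I+D_1)$,
$$\hat S-M-E_1=D_2M+MD_2+D_1MD_1+D_1E_0+(I+D_1)E_0D_1 .$$
Consequently, on this event,
$$\|(\hat S-M-E_1)\bar V^t\|_F\le C\nu^{-1/4}\big(\|D_0\|_F+\alpha\sqrt N\|W\|\big),\qquad \|\hat S-M\|\le C\nu^{-1/4}(1+\|W\|).$$

Let $\hat V$ and $V$ be the inputs to the $t$-th shift in the true and linearized networks. The outputs of that shift differ by
$$\hat S(\hat V-V)+(\hat S-M)(V-\bar V^t)+(\hat S-M-E_1)\bar V^t .$$
Induction and Cauchy–Schwarz bound the expected output difference on the event by $C\nu^{-1/4}\alpha\sqrt N$.

The true and mean outputs always have norm at most $C\sqrt N$. So the complementary event contributes at most $C\sqrt Ne^{-\sqrt\nu}+C\alpha\sqrt Ne^{-\sqrt\nu/2}$. This obeys the same bound, because $e^{-\sqrt\nu}\le1/N\le\alpha/\sqrt\nu$. This proves (10). Finally, $X_L^*$ is a $C\alpha$-Lipschitz function of the Gaussian rows that replace $WQ$, so the proof of Corollary 1 applies unchanged. ∎
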